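# The Message Size of Totally Asynchronous Quadratic Programming: A Sharp Threshold at Block Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large quadratic programs are often divided among agents whose messages suffer delays with no known bound. If the Hessian is strictly block diagonally dominant, gradient descent tolerates such delays, and each of the $N$ agents sends only its own $b$ variables. We show that this assumption marks a threshold for a broad class of algorithms. If the dominance inequality is relaxed by any factor larger than one, the optimal worst-case message size jumps to $\Theta(\min\{\Delta b^2,Nb\})$, where $\Delta\ge16$ bounds the number of blocks coupled to each agent. Up to a constant, an agent must then send as many numbers as are in its entire data or in the entire decision vector. The lower bound covers nonlinear, time-invariant methods with arbitrary finite memory, provided their update laws are tame and their fixed points are smooth and geometrically stable. It holds for channels that preserve order, and for methods that guarantee only a relative cost error of 99%.

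## I. Introduction

Quadratic programs in control, estimation and learning are commonly solved by networks in which each agent owns one block of the variables. When delays cannot be bounded, the natural model is total asynchrony [1], which asks only that agents never stop computing and communicating. Ubl and Hale [2] showed that block gradient descent converges in this model when the Hessian is strictly block diagonally dominant. Their agents choose stepsizes and regularizations from local data alone, and the regularizations can be chosen to meet a prescribed relative cost error.

One line of research asks when a given iteration survives unbounded delays. Chazan and Miranker [3] answered this for linear iterations with scalar components, and [4] surveys extensions. Another line designs new iterations. The momentum method of Pond, Zhao and Hale [5] subsumes the totally asynchronous gradient, heavy ball and Nesterov methods, and it still assumes diagonal dominance. The usual justification is an example in [1] on which one particular iteration diverges. Such examples leave open whether memory, auxiliary variables, nonlinear updates or an exchange of curvature information could remove the assumption.

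In this paper we determine what its removal costs. Allow the off-diagonal blocks in each block row to weigh up to $\beta$ times the diagonal block, so that $\beta=1$ is the setting of [2]. For $\beta\le1$, messages of size $b$ suffice. For every $\beta>1$, the optimal average message size in the worst case is

$$\Theta\big(\min\{\Delta b^2,\;Nb\}\big).$$

For dense problems this is a jump by a factor of order $N$. By contrast, with known delay bounds, messages of size $b$ and locally chosen stepsizes suffice for every positive definite Hessian [6].

Other lower bounds on real-valued messages include those of Abelson [7], of Luo and Tsitsiklis [8], who treat matrix inversion, and of Blanc et al. [9]. They count all numbers exchanged by a terminating protocol, so they do not restrict an iteration that reuses a short message indefinitely. Three ideas that we use have precedents. Combining private data that produce the same equilibrium messages is standard in mechanism design [10]. Jordan [11] showed that stability can force larger message spaces. Olshevsky and Tsitsiklis [12] bounded smooth averaging algorithms by linearizing them. To our knowledge, no earlier work identifies diagonal dominance as a threshold independent of the update law.

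Section II defines the model and the problems, and Section III gives the upper bounds. Section IV derives the constraints that asynchrony places on a method's linearization. Section V constructs hard programs, Section VI proves the lower bound and discusses its scope, and Section VII concludes. Most proofs are in the appendices.

## II. Background and Problem Statement

### A. Quadratic Programs and Dominance

There are $N\ge2$ agents, indexed by $[N]$, and agent $i$ owns the block $x^{[i]}\in\mathbb R^b$ of $x\in\mathbb R^{Nb}$. They minimize

$$f(x)=\tfrac12x^\top Qx+r^\top x,\qquad Q=Q^\top\succ0,$$

whose minimizer is $\hat x=-Q^{-1}r$. Agent $i$ knows $r^{[i]}$ and the block row $Q^{[i]}=[Q^{[i]}_1\ \cdots\ Q^{[i]}_N]$. We write $\mathbb S^h$ for the symmetric $h\times h$ matrices and $\rho(\cdot)$ for the spectral radius.

*Definition 1:* For a graph $\mathcal G$ on $[N]$ and $\beta>0$, the class $\mathcal Q_\beta(\mathcal G)$ consists of all $Q\succ0$ such that $Q^{[i]}_j=0$ for distinct nonadjacent $i,j$, and

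$$\sum_{j\ne i}\big\|Q^{[i]}_j\big\|_2<\beta\,\lambda_{\min}\big(Q^{[i]}_i\big)\quad\text{for all }i\in[N].\tag{1}$$

### B. Methods and Schedules

A *method* gives agent $i$ a state $z_i$ of any finite dimension, a message $y_i=E_iz_i\in\mathbb R^{d_i}$, and an estimate $x^{[i]}=C_iz_i$, where $E_i$ and $C_i$ are fixed matrices. When agent $i$ updates at time $k$, it computes

$$z_i(k+1)=F_i\Big(z_i(k),\ \big(y_j(\tau^j_i(k))\big)_{j\ne i},\ Q^{[i]},\ r^{[i]}\Big).\tag{2}$$

Otherwise its state is unchanged. Here $\tau_i^j(k)\in\{-1,0,\dots,k\}$, and the value $-1$ means that agent $i$ still holds its own arbitrary initial copy of $y_j$.

The maps $F_i$ may differ between agents and may be designed for the given $\mathcal G$ and $\beta$. Every agent may listen to every other. The *total message size* is $D=\sum_id_i$.

A schedule is *admissible* if every agent updates infinitely often and every $\tau_i^j$ is nondecreasing and unbounded. Requiring monotonicity only strengthens our lower bound. A *communication cycle* ends as soon as every agent holds, from every other agent, a message produced by an update made during that cycle. Let $c(k)$ be the number of cycles completed by time $k$.

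A *fixed point* is a state $z^*$ that (2) leaves unchanged when all stored messages are current. A method *solves a class $\mathcal Q$ with error $\epsilon\in[0,1)$* if the following assumptions hold for all $Q\in\mathcal Q$ and all $r$.

**Assumption 1 (Accuracy).** A fixed point exists, and the estimate $x^*$ at each fixed point satisfies $f(x^*)-f(\hat x)\le\epsilon|f(\hat x)|$.

**Assumption 2 (Smoothness).** With $Q$ held fixed, each $F_i$ is $C^1$ in its other arguments near each fixed point.

**Assumption 3 (Stability).** For each fixed point there are $M_0$ and $q\in(0,1)$ such that, on every admissible schedule,

$$\|z(k)-z^*\|\le M_0\,q^{c(k)}e_0\tag{3}$$

whenever the largest error $e_0$ in the initial states and stored copies is small enough.

**Assumption 4 (Tameness).** The maps $F_i$ are definable in an o-minimal expansion of the real field.

Assumption 1 is the relative cost criterion of [2]. The estimate $x=0$ has error $1$, so every nontrivial guarantee of this kind is included. Assumption 3 is a local form of the rates proved in [2] and [5], and its constants may depend arbitrarily on the instance.

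Assumption 4 admits every finite formula built from arithmetic, comparisons, norms, eigenvalues, inverses, $\exp$ and $\log$ [13], [14]. It excludes devices such as packing unboundedly many digits into one real number. Continuity in $Q$ is not assumed.

### C. Problem Statements

*Problem 1:* Find the smallest message size with which $\mathcal Q_\beta(\mathcal G)$ can be solved exactly, in the worst case over graphs of maximum degree at most $\Delta$.

*Problem 2:* Determine whether accepting an error $\epsilon<1$, through regularization or otherwise, reduces the order of this size.

## III. Update Laws That Attain the Bounds

Without dominance there are two elementary options. Agents can pass the whole decision vector around a ring, or they can publish their data.

**Theorem 1.** Let $\mathcal G$ have maximum degree at most $\Delta$.

1. If $\beta\le1$, then $\mathcal Q_\beta(\mathcal G)$ can be solved with error $0$ and $d_i=b$.
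2. For every $\beta$, it can be solved with error $0$ and $d_i\le\min\{Nb,\ (\Delta+1)b^2+b\}$.

*Proof:* See Appendix A. Part 1 is due to [2]. ∎

The remaining sections show that Part 2 is optimal up to a constant as soon as $\beta>1$.

## IV. Gains of a Totally Asynchronous Method

Fix a method that solves a class $\mathcal Q$ with error $\epsilon<1$. At a fixed point for $Q\in\mathcal Q$ and $r=0$, define agent $i$'s *Jacobians*

$$A_i=\partial_{z_i}F_i,\qquad B_{ij}=\partial_{y_j}F_i,\qquad R_i=\partial_{r^{[i]}}F_i.$$

**Lemma 1.** $\rho(A_i)<1$ for all $i$.

*Proof:* See Appendix B. ∎

We may therefore eliminate the private memory. The *gain matrix* $K\in\mathbb R^{D\times D}$ has blocks

$$K_{ii}=0,\qquad K_{ij}=E_i(I-A_i)^{-1}B_{ij}\quad(i\ne j).$$

### A. Operators Produced by Delays

Let $\Pi_i$ project $\mathbb R^D$ onto agent $i$'s coordinates. For $S\subseteq[N]$, put $K_S=\sum_{i,j\in S}\Pi_iK\Pi_j$. A *walk* of length $\ell\ge1$ is a sequence $w=(i_0,\dots,i_\ell)$ whose consecutive entries differ. Its gain is

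$$K_w=\Pi_{i_\ell}K\Pi_{i_{\ell-1}}\cdots K\Pi_{i_0}.$$

*Definition 2:* Let $\Sigma(K)$ be the semigroup generated by all $K_S$ and all $K_S^\ell+K_w$, where $w$ has length $\ell$ and visits an agent outside $S$. We call $K$ *marginal* if every matrix in the convex hull of $\Sigma(K)$ has spectral radius at most $1$.

Taking $S=\emptyset$ shows that $\Sigma(K)$ contains every $K_w$. Each element of the convex hull is a polynomial function of $K$, so limits of marginal matrices are marginal.

**Lemma 2.** The gain matrix is marginal, and $\rho(K_S)<1$ for every $S\subseteq[N]$.

*Proof:* See Appendix B. ∎

### B. Counting Fixed Vectors

The next lemma converts marginality into a bound on dimension.

**Lemma 3.** Let $K$ be a marginal $D\times D$ matrix with zero diagonal blocks. If no $K_S$ with $|S|<s$ has eigenvalue $1$, then

$$D\ge s\,\dim\ker(I-K).$$

*Proof:* See Appendix C. ∎

Fixed vectors appear when the Hessian approaches a singular matrix.

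**Lemma 4.** Let $Q_\nu\in\mathcal Q$ converge to $Q_*$, and choose a fixed point for each $(Q_\nu,0)$. Suppose that the Jacobians converge and that the limit of each $A_i$ has spectral radius below $1$. Then the gain matrices converge to a marginal matrix $K_*$ with

$$\dim\ker(I-K_*)\ge\dim\ker Q_*.$$

*Proof:* See Appendix D. ∎

## V. Programs That Share Their Equilibrium Messages

To apply these lemmas, we need a highly singular $Q_*$ that no small set of agents can distinguish from a positive definite matrix. The difficulty is that a nonlinear method can use its messages to learn about other agents' data. We therefore move toward $Q_*$ while keeping every equilibrium message constant.

### A. A Nearly Dominant Family

Choose positive integers $M,\delta$ with $2M\delta\le N$, and put $h=\delta b$. Form $M$ disjoint groups, each with $\delta$ *primary* agents and $\delta$ *partners*. Let $D_g$ be the total message size of group $g$.

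Fix a singular $G\in\mathbb S^M$ with $G\succeq0$. Let $\mu=\dim\ker G$, and let $\omega$ be the least number of nonzero entries in a nonzero vector of $\ker G$. For $X,Z\in(\mathbb S^h)^M$ near $(I,\dots,I)$, define

$$Q(X,Z)=\begin{bmatrix}\eta\,G\otimes I_h+\operatorname{diag}(X_g)&I\\ I&\operatorname{diag}(Z_g^{-1})\end{bmatrix}\oplus I.\tag{4}$$

The three diagonal parts belong to the primary agents, the partners and any unused agents. Taking a Schur complement shows that $Q(X,Z)$ has the same nullity as

$$\eta\,G\otimes I_h+\operatorname{diag}(X_g-Z_g),\tag{5}$$

and is positive definite exactly when (5) is.

Let $\beta>1$, and let $\mathcal G$ contain the sparsity pattern of (4). At $\eta=0$ and $X_g=Z_g=I$, the diagonal blocks are identities and the left side of (1) is at most $1$. We can thus fix $\eta,t_0>0$ and an open ball $\Omega$ about $(I,\dots,I)$ such that (1) holds for $Q(Z'+tI,Z)$ whenever $Z,Z'\in\Omega$ and $0<t<t_0$. Here $tI$ is added to each component. In particular,

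$$Q_t(Z):=Q(Z+tI,Z)\in\mathcal Q_\beta(\mathcal G).$$

Suppose the method solves $\mathcal Q_\beta(\mathcal G)$. By definable choice [13], select a fixed point $z(Z,t)$ for $(Q_t(Z),0)$ that is definable in $(Z,t)$. Its messages $y(Z,t)$ and its Jacobians are then definable too.

### B. Level Sets of the Messages

Tameness makes level sets nearly flat at scale $t$.

**Lemma 5.** Let $\phi$ be a definable vector-valued map on $\Omega\times(0,t_0)$. The following hold for every $Z^0$ outside a definable subset of $\Omega$ of lower dimension.

1. For some open ball $\Omega'$ about $Z^0$ and some $t_1>0$, the map $\phi$ is $C^2$ and $\partial_Z\phi$ has constant rank on $\Omega'\times(0,t_1)$.
2. The orthogonal projector onto $\ker\partial_Z\phi$ converges as $(Z,t)\to(Z^0,0)$.

*Proof:* See Appendix E. ∎

For each group $g$ and each set $S$ of its primary agents, define

$$\phi_{g,S}(Z,t)=\big(y(Z,t),\ (Z_{g'})_{g'\ne g},\ \text{the rows of }Z_g\text{ owned by }S\big).$$

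Choose $Z^0,\Omega',t_1$ so that Lemma 5 holds for these finitely many maps, for $z$, and for the Jacobians. Put

$$\Gamma_g=\{Z\in\Omega':\ y(Z,t)=y(Z^0,t),\ \ Z_{g'}=Z^0_{g'}\text{ for }g'\ne g\},$$

$$H_g(Z)=Z_g+tI-Z_g^0.$$

Let $\xi_g$ be the least nonnegative integer with $\xi_g(\xi_g+1)/2\ge D_g$. Then $\xi_g\le2\sqrt{D_g}$.

**Lemma 6.** Let $\sigma\ge0$ be an integer. For all small $t>0$, the set $\Gamma_g$ contains a point $Z^g$ with the following properties.

1. $H_g(Z^g)\succeq0$, and its rank is at most $\sigma b+2\xi_g$.
2. $Z^g$ is a limit of points of $\Gamma_g$ at which $H_g\succ0$.
3. For every set $S$ of at most $\sigma$ primary agents of group $g$, some point of $\Gamma_g$ has $H_g\succ0$ and agrees with $Z^g$ in the rows owned by $S$.

If $y$ is constant, the same holds with $\xi_g=0$.

*Proof:* See Appendix F. ∎

## VI. Lower Bound on Message Size

### A. Main Result

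**Theorem 2.** In the setting of Section V, for every integer $\sigma\ge0$,

$$D\ \ge\ \omega(\sigma+1)\Big(h\mu-M\sigma b-2\sum_{g}\xi_g\Big).\tag{6}$$

If $z=0$ is a fixed point whenever $r=0$, then (6) holds with all $\xi_g=0$.

*Proof:* Fix $t$ small enough for Lemma 6 to apply to every group.

We first observe that fixed points can be spliced. Suppose that each agent $i$ has a point $Z^{(i)}$ with $y(Z^{(i)},t)=y(Z^0,t)$, and that the $i$th block row of $Q$ equals that of $Q_t(Z^{(i)})$. Then the states $z_i(Z^{(i)},t)$ form a fixed point for $(Q,0)$, because each agent sees the same data and messages as before. Each agent also keeps its Jacobians.

Let $X_g=Z_g^g+tI$ and $Q_*=Q(X,Z^0)$. By (5) and Lemma 6.1,

$$\dim\ker Q_*\ge h\mu-\sum_g(\sigma b+2\xi_g).$$

Approximate each $Z^g$ as in Lemma 6.2. Splice, using these approximations for the primary agents and $Z^0$ for all other agents. This gives matrices in $\mathcal Q_\beta(\mathcal G)$ converging to $Q_*$, together with fixed points. Each agent's Jacobians converge to their values at $(Z^g,t)$ or $(Z^0,t)$, where Lemma 1 applies. Lemma 4 now gives a marginal $K_*$ with $\dim\ker(I-K_*)\ge\dim\ker Q_*$.

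Next let $S\subseteq[N]$ have fewer than $\omega(\sigma+1)$ members. Call a group *crowded* if more than $\sigma$ of its primary agents lie in $S$. Fewer than $\omega$ groups are crowded. In every other group, replace $Z^g$ by the point that Lemma 6.3 provides for its primary agents in $S$. The resulting matrix $Q'$ has the same block rows as $Q_*$ on $S$.

The Schur complement (5) of $Q'$ is a sum of two positive semidefinite matrices. A vector in its kernel therefore lies in $\ker(G\otimes I_h)$ and vanishes outside the crowded groups. Each of its $h$ coordinate slices is a vector of $\ker G$ with fewer than $\omega$ nonzero entries, and so is zero. Hence $Q'\in\mathcal Q_\beta(\mathcal G)$.

Splice a fixed point for $Q'$ in which the agents of $S$ keep the states that define $K_*$. Its gain matrix $K'$ satisfies $K'_S=(K_*)_S$, so $\rho((K_*)_S)<1$ by Lemma 2. Lemma 3 with $s=\omega(\sigma+1)$ gives (6). For the last assertion, select $z(Z,t)=0$. ∎

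Suitable choices of the groups and of $G$ now answer Problems 1 and 2.

**Theorem 3.** There is an absolute constant $c_1>0$ such that the following hold for all $\beta>1$, $\epsilon\in[0,1)$ and $b\ge1$.

1. If $\mathcal G$ is complete, every method that solves $\mathcal Q_\beta(\mathcal G)$ with error $\epsilon$ has
$$D\ge\frac{(N-1)^2\,b}{144}.$$
2. For $16\le\Delta<N$, there is a graph $\mathcal G$ of maximum degree at most $\Delta$ on which every such method has
$$\frac DN\ge c_1\min\{\Delta b^2,\ Nb\}.$$
3. On the graphs in Part 2, every such method for which $z=0$ is a fixed point whenever $r=0$ has $D/N\ge c_1Nb$.

*Proof:* See Appendix G. ∎

### B. Trade-Off Analysis

Theorems 1 and 3 match up to an absolute constant, and the lower bound depends on neither $\beta$ nor $\epsilon$. There is thus no gradual exchange of message size for dominance or accuracy. Capturing 1% of the optimal cost decrease at $\beta=1.001$ requires messages of the same order as solving every positive definite program exactly.

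Part 3 covers all methods in our model that are linear in states, messages and $r$. For them, even scalar blocks with at most 16 neighbors require messages of average size $\Omega(N)$. Methods that send different messages to different neighbors are included by concatenating those messages. The proof uses only $r$ near $0$, so it also applies under a constraint set that contains the origin in its interior.

The result has three limits.

- It is a worst-case statement about a class. Individual programs with $\beta>1$, such as those that become dominant after scaling, can be easy.
- It does not cover methods outside Assumptions 1–4. One example is a synchronizer [15], which counts rounds and makes agents wait for one another. Another is a method with a continuum of fixed points.
- The hard programs are arbitrarily ill conditioned. Agents may estimate the conditioning through their messages, but, as in [2], they are not given a global bound on it.

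## VII. Conclusions

Strict block diagonal dominance is the exact point, on the scale $\beta$, at which smooth, tame, geometrically stable methods lose the ability to solve quadratic programs totally asynchronously with block-sized messages. Beyond it, publishing all data or circulating the full decision vector is optimal up to a constant in the worst case. It remains open to determine the optimal message size for each individual graph, and to quantify the bound when the condition number is known.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[2] M. Ubl and M. T. Hale, "Totally asynchronous large-scale quadratic programming: Regularization, convergence rates, and parameter selection," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021. arXiv:2006.09144.

[3] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

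[4] A. Frommer and D. B. Szyld, "On asynchronous iterations," *J. Comput. Appl. Math.*, vol. 123, 2000.

[5] E. Pond, Y. Zhao, and M. Hale, "A distributed asynchronous generalized momentum algorithm without delay bounds," arXiv:2508.08218.

[6] M. Ubl and M. T. Hale, "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307.

[7] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[8] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

[9] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan, "Tight lower bounds for algebraic communication and applications," arXiv:2609.17082.

[10] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, 1974.

[11] J. S. Jordan, "The informational requirements of local stability in decentralized allocation mechanisms," in *Information, Incentives, and Economic Mechanisms*. Univ. of Minnesota Press, 1987.

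[12] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[13] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[14] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[15] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[16] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.

[17] A. I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[18] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[19] M. Green, "Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann," in *Algebraic Curves and Projective Geometry*. Springer, 1989.

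[20] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

## Appendix A

*Proof of Theorem 1:* For Part 1, use block gradient descent with stepsizes $\gamma_i=1/\sum_j\|Q^{[i]}_j\|_2$. By [2, Lemmas 1 and 2], the update is a contraction in the norm $\max_i\|x^{[i]}\|_2$, with fixed point $\hat x$. Induction over cycles gives (3).

For $d_i=Nb$, let $z_i=y_i\in\mathbb R^{Nb}$. Agent $i$ takes its copy of $y_{i-1}$, with indices modulo $N$, and minimizes $f$ over block $i$. Its estimate is that block. On errors, this step is the $Q$-orthogonal projection onto $\{e:Q^{[i]}e=0\}$. These subspaces intersect only in $0$, so any product of $N$ cyclically consecutive projections has $Q$-norm below $1$. After $c$ cycles, every state and stored copy is the image of an initial vector under at least $c$ consecutive steps. Thus $z_i=\hat x$ is the only fixed point, and (3) holds.

For the other bound, let each update write $r^{[i]}$ and the blocks of $Q^{[i]}$ permitted by $\mathcal G$ into $y_i$. The agent also assembles $\tilde Q,\tilde r$ from its own data and its stored messages. It sets $x^{[i]}$ to block $i$ of $-\tilde Q^{-1}\tilde r$, or to $0$ if $\tilde Q$ is singular. This law is smooth near its unique fixed point. Its error is $O(e_0)$ at all times and is zero after two cycles.

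All three methods are semialgebraic. ∎

## Appendix B

For a fixed schedule and time, $z(k)$ is differentiable in the initial data at the fixed point. Differentiating (3) shows that the linearized iteration

$$z_i\leftarrow A_iz_i+\sum_{j\ne i}B_{ij}y_j$$

satisfies (3) for all initial data, with the same constants. We work with this iteration. Every finite order-preserving schedule extends to an admissible one.

*Proof of Lemma 1:* Suppose that $v^\top A_i=\lambda v^\top$ for a complex $v\ne0$ with $|\lambda|\ge1$. If agent $i$ updates $L$ times with its stored messages frozen, then

$$v^\top z_i\ \mapsto\ \lambda^Lv^\top z_i+(1+\lambda+\dots+\lambda^{L-1})\sum_jv^\top B_{ij}y_j.\tag{7}$$

This is bounded in $L$ for all initial data. Hence $|\lambda|=1$, and if $\lambda=1$ then $v^\top B_{ij}=0$ for all $j$.

Choose positive integers $L_\nu$ with $\lambda^{L_\nu}\to1$. Whether or not $\lambda=1$, the change in (7) tends to zero along this sequence, uniformly on bounded data. Let all agents update at every step and exchange current messages every $L_\nu$ steps. By (3), these runs are uniformly bounded. After any fixed number $c$ of exchanges, $v^\top z_i$ therefore tends to its initial value as $\nu\to\infty$. But $c$ cycles have then been completed. This contradicts (3) for large $c$ if $v^\top z_i(0)\ne0$. ∎

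*Proof of Lemma 2:* Let all agents update at every step. Divide time into rounds $p=1,2,\dots$, each with three phases $a=0,1,2$ of length $L$. Let $y^{p,a}$ be the vector of messages at the end of phase $a$ of round $p$.

Given $e\in\mathbb R^D$, start from $z(0)=0$ with every stored copy of $y_j$ equal to $-e_j$. Accordingly, set $y^{0,0}=y^{0,1}=-e$ and $y^{0,2}=0$.

For each round and each link $j\to i$, choose a nondecreasing triple $\pi=(\pi_0,\pi_1,\pi_2)$ with entries in $\{0,1,2\}$. During phase $a$ of round $p$, let agent $i$ hold $y_j^{p-1,\pi_a}$. This schedule preserves order. By Lemma 1, in the limit $L\to\infty$,

$$y_i^{p,a}=\sum_jK_{ij}\,y_j^{p-1,\pi_a},$$

where $\pi$ depends on $p,i,j$. Put $u^p=y^{p,1}-y^{p,0}$ and $v^p=y^{p,2}-y^{p,1}$. Writing $(u,v)=(u_j^{p-1},v_j^{p-1})$, the link contributes to $(u_i^p,v_i^p)$ the image under $K_{ij}$ of the following pair.

| $\pi$ | 000 | 002 | 022 | 012 | 011 | 112 |
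|---|---|---|---|---|---|---|
| pair | $(0,0)$ | $(0,u+v)$ | $(u+v,0)$ | $(u,v)$ | $(u,0)$ | $(0,v)$ |

We show that each generator of $\Sigma(K)$ can be applied to the total $u+v$, which initially equals $e$. A link is *internal* if both its ends lie in $S$. Links not mentioned use 000.

One round with 002 on internal links applies $K_S$.

To apply $K_S^\ell+K_w$, use $\ell$ rounds, and call the $p$th link of $w$ *active* in the $p$th of them. Let $p_*$ be the index of the first link of $w$ that is not internal.

- In round 1, the active link uses 022.
- In later rounds, the active link uses 012 if it is internal and 011 otherwise.
- The other internal links use 002 when $p\le p_*$ and 112 when $p>p_*$.

Let $e'$ be the incoming total. By induction, $u^p$ is the gain of the first $p$ links of $w$ applied to $e'$. Moreover, $u^p+v^p=K_S^pe'$ for $p<p_*$, and $v^p=K_S^pe'$ for $p\ge p_*$. The outgoing total is thus $(K_S^\ell+K_w)e'$.

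At least $p-1$ cycles are complete when round $p$ starts. By (3), a product of generators that takes $p$ rounds has norm at most $M_1q^{p-1}$, with $M_1$ independent of the product. Applying this to $K_S^p$ gives $\rho(K_S)<1$. It also shows that the convex hull of $\Sigma(K)$ is a bounded semigroup, so its elements have spectral radius at most $1$. ∎

## Appendix C

*Proof of Lemma 3:* We use trace arguments of a kind familiar from the theory of matrix semigroups [16].

Take a composition series of $\mathbb R^D$ under the algebra generated by $K$ and the $\Pi_i$. The induced operators on each factor inherit the hypotheses, since their spectra are subsets of the original spectra. The nullity of $I-K$ is at most the sum of its nullities on the factors. It therefore suffices to treat an irreducible factor on which $\ker(I-K)\ne0$. We keep the same notation for this factor. By Wedderburn's theorem, the algebra $\mathcal A$ induced on it is simple.

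The span of the $K_w$ is a two-sided ideal containing $K\ne0$, so it equals $\mathcal A$. The form $(\Lambda,\Lambda')\mapsto\operatorname{tr}\Lambda\Lambda'$ is nondegenerate on $\mathcal A$, because its radical is an ideal that does not contain $I$. Marginality gives $|\operatorname{tr}\Lambda K_w|\le D$ for all $\Lambda\in\Sigma(K)$ and all $w$. Choosing a basis of $\mathcal A$ among the $K_w$ shows that $\Sigma(K)$ is bounded.

Let $S_0=\{i:\Pi_i\ne0\}$. Since $K=K_{S_0}$, we have $|S_0|\ge s$. Fix $i\in S_0$ and put $S=[N]\setminus\{i\}$. The powers of $K_S$ are bounded, so their Cesàro means converge to a projector $P$ onto $\ker(I-K_S)$, with $PK_S=K_SP=P$. We claim that $P=0$.

Let $w$ be a walk of length $\ell$ that visits $i$. The matrix

$$P(K_S^\ell+K_w)P=P+PK_wP$$

lies in the closed convex hull of $\Sigma(K)$. Its spectral radius is at most $1$, and its rank is at most $\operatorname{tr}P$. Its trace is therefore at most $\operatorname{tr}P$, which gives

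$$\operatorname{tr}PK_w\le0.\tag{8}$$

For $k\ge1$, the matrix $K_w(PK_w)^{k-1}$ is a limit of nonnegative combinations of gains of walks that visit $i$. By (8), $\operatorname{tr}(PK_w)^k\le0$ for all $k\ge1$.

This forces $PK_w$ to be nilpotent. Otherwise, for suitable arbitrarily large $k$, the $k$th powers of all its eigenvalues of largest modulus would have arguments close to $0$, and the trace would be positive. Thus $\operatorname{tr}PK_w=0$.

The gains of walks that visit $i$ span a two-sided ideal containing $\Pi_i\mathcal A\ne0$. They therefore span $\mathcal A$, which contains $I$. Hence $\operatorname{tr}P=0$, proving the claim.

Finally, if $Ky=y$ and $\Pi_iy=0$, then $K_Sy=y$, so $y=0$. Thus $\operatorname{rank}\Pi_i\ge\dim\ker(I-K)$ for every $i\in S_0$. Summing over $S_0$ completes the proof. ∎

## Appendix D

*Proof of Lemma 4:* The gains converge by continuity, and their limit is marginal by Lemma 2.

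Consider one instance $Q=Q_\nu$. The linearized fixed point equations are

$$\dot z_i=(I-A_i)^{-1}\Big(\sum_jB_{ij}\dot y_j+R_i\dot r^{[i]}\Big),\qquad\dot y_i=E_i\dot z_i.$$

They have a unique solution because $I-K$ is invertible. The implicit function theorem gives a $C^1$ branch of fixed points for $r$ near $0$. The derivative of its estimate $x(r)$ at $0$ has the form

$$J=J_0+J_1(I-K)^{-1}J_2,\tag{9}$$

where $J_0,J_1,J_2$ are continuous functions of the Jacobians. They are therefore bounded in $\nu$.

With $\|x\|_Q^2=x^\top Qx$, Assumption 1 reads

$$\|x(r)+Q^{-1}r\|_Q\le\sqrt\epsilon\,\|Q^{-1}r\|_Q.$$

Thus $x(0)=0$, and scaling $r$ toward $0$ gives the same inequality with $Jr$ in place of $x(r)$. By the Cauchy–Schwarz inequality,

$$-r^\top Jr\ge(1-\sqrt\epsilon)\,r^\top Q^{-1}r\ge(1-\sqrt\epsilon)\frac{\|r\|_2^4}{r^\top Qr}.$$

For unit vectors $r\in\ker Q_*$, the right side is at least $(1-\sqrt\epsilon)/\|Q_\nu-Q_*\|_2$.

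Let $m=\dim\ker Q_*$, which we may assume is positive. The $m$ largest singular values of $J$ tend to infinity. By (9), $(I-K)^{-1}$ also has $m$ singular values tending to infinity. Hence $I-K_*$ has at least $m$ zero singular values. ∎

## Appendix E

We use three standard facts about definable sets and maps [13], [14].

*Fact 1:* A definable map on an open set is $C^2$ outside a relatively closed definable set of lower dimension.

*Fact 2:* The frontier $\overline{\mathcal B}\setminus\mathcal B$ of a nonempty definable set has smaller dimension than $\mathcal B$.

*Fact 3:* If a definable subset of $\mathbb R^p\times\mathbb R^l$ has dimension at most $p$, then the points of $\mathbb R^p$ with infinite fibers form a definable set of dimension below $p$.

*Proof of Lemma 5:* Let $p=\dim\Omega$. Let $\mathcal B$ be the set of points that have no neighborhood on which $\phi$ is $C^2$ and $\partial_Z\phi$ has constant rank. It is definable. By Fact 1 and lower semicontinuity of rank, it has empty interior, so $\dim\mathcal B\le p$. By Fact 2, the points $Z^0$ with $(Z^0,0)\in\overline{\mathcal B}$ form a set of dimension below $p$. Part 1 holds for all other $Z^0$.

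The graph of the projector over the complement of $\mathcal B$ is definable and has dimension $p+1$. Its frontier has dimension at most $p$. By Fact 3, after we remove another lower-dimensional set of $Z^0$, the projector has finitely many cluster values at $(Z^0,0)$.

The set of these values is the intersection, over small $\theta>0$, of the closures of the images of $\{\|Z-Z^0\|<\theta\}\times(0,\theta)$. These closures are nested, compact and connected, so their intersection is nonempty and connected. It is therefore a single point, which proves Part 2. ∎

## Appendix F

We need two facts about symmetric matrices.

*Fact 4 (Barvinok [17], Pataki [18]):* If at most $\xi(\xi+1)/2$ affine equations have a positive semidefinite solution, then they have one of rank at most $\xi$.

*Fact 5:* Let $\mathcal L\subseteq\mathbb S^l$ be a subspace of codimension at most $\xi(\xi+1)/2$, and let $1\le u\le l-\xi$. For all $U\in\mathbb R^{l\times u}$ outside a proper algebraic set, the map $W\mapsto U^\top WU$ sends $\mathcal L$ onto $\mathbb S^u$.

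Fact 5 is a case of Green's restriction theorem [19], and we include a direct proof. Failure of surjectivity is an algebraic condition, so suppose that it fails for every $U$. Near a full-rank $U_0$ at which the map has maximal rank, we can choose a continuous nonzero $Y(U)\in\mathbb S^u$ with $UY(U)U^\top\in\mathcal L^\perp$. Change coordinates so that $U_0=[I;0]$, and put $U_\theta=[I;\theta T]$.

As $\theta\to0$, the lower right block of $\theta^{-2}U_\theta Y(U_\theta)U_\theta^\top$ tends to $TY(U_0)T^\top$. These limits span $\mathbb S^{l-u}$ as $T$ varies. Projection onto the lower right block therefore maps $\mathcal L^\perp$ onto $\mathbb S^{l-u}$. Its kernel contains $U_0Y(U_0)U_0^\top\ne0$. Hence $\dim\mathcal L^\perp>\xi(\xi+1)/2$, a contradiction.

*Proof of Lemma 6:* Write $\xi=\xi_g$. If $\sigma b+2\xi\ge h$, take $Z^g=Z^0$. Otherwise put $u=h-\sigma b-\xi>\xi$. Only the component $Z_g$ will vary, so we identify directions with elements of $\mathbb S^h$. Below, $S$ ranges over sets of at most $\sigma$ primary agents of group $g$.

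*Step 1: Tangent spaces.* Suppose that a variation of $Z_g$ has $\dot y_j=0$ for all agents in group $g$. The data of the set $O$ of remaining agents do not depend on $Z_g$. Differentiating their fixed point equations gives $\dot y=K_O\dot y$, so $\dot y=0$ by Lemma 2. Keeping all messages constant thus imposes at most $D_g$ linear conditions. It imposes none if $y$ is constant.

Let $P_S(Z,t)$ be the projector onto $\ker\partial_Z\phi_{g,S}$, and let $\mathcal L_S$ be the range of its limit. Then $\mathcal L_S$ has codimension at most $\xi(\xi+1)/2$ among the symmetric matrices whose rows owned by $S$ vanish. That space is a copy of $\mathbb S^{h-|S|b}$.

*Step 2: A singular matrix in the limit.* Apply Fact 5 to the matrices obtained from $U\in\mathbb R^{h\times u}$ by deleting the rows owned by $S$. There are finitely many $S$, so some full-rank $U$ satisfies

$$U^\top\mathcal L_SU=\mathbb S^u\quad\text{for every }S.\tag{10}$$

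This property depends only on the range of $U$, so we take its columns to be orthonormal.

The condition $U(Y-I)U^\top\in\mathcal L_\emptyset$ consists of at most $\xi(\xi+1)/2$ affine equations, and $Y=I$ satisfies it. By Fact 4, it has a solution $Y_0\succeq0$ of rank at most $\xi$. With $W=U(Y_0-I)U^\top$,

$$I+W=(I-UU^\top)+UY_0U^\top\succeq0,\qquad\operatorname{rank}(I+W)\le\sigma b+2\xi.$$

Its kernel $\mathcal V$ lies in the range of $U$. By (10), each $\mathcal L_S$ contains a matrix $W_S$ that is positive definite on $\mathcal V$. After scaling $W_S$ down, $I+W+W_S\succ0$.

For a matrix $H$ near $I+W$, let $\Theta(H)$ be its Schur complement on $\mathcal V$, obtained by eliminating the positive definite block on $\mathcal V^\perp$. Then $\Theta(I+W)=0$, and the derivative of $\Theta$ there is restriction to $\mathcal V$. By (10), this derivative is surjective on $\mathcal L_\emptyset$.

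The inverse function theorem gives a continuous map $Y\mapsto W(Y)\in\mathcal L_\emptyset$, defined on a closed ball $\|Y\|\le\theta$ of symmetric forms on $\mathcal V$, such that

$$W(0)=W,\qquad\Theta(I+W(Y))=Y.$$

Shrink $\theta$ so that $I+W(Y)+W_S\succ0$ on this ball for every $S$.

*Step 3: Return to the level set.* For $V\in\mathcal L_S$, let $\Phi_S(Z,V)$ be the time-one value of the solution of

$$\dot Z=t\,P_S(Z,t)V$$

started at $Z$. The vector field is $C^1$, so $\Phi_S$ is continuous. The flow preserves $\phi_{g,S}$ and moves a distance at most $t\|V\|$. If $Z-Z^0=O(t)$ and $V$ is bounded, it therefore remains in $\Omega'$ for small $t$. Lemma 5.2 then gives, uniformly,

$$\Phi_S(Z,V)=Z+tV+o(t).\tag{11}$$

Put $Z(Y)=\Phi_\emptyset(Z^0,W(Y))\in\Gamma_g$. By (11), $H_g(Z(Y))/t\to I+W(Y)$ uniformly in $Y$. For small $t$, the block of $H_g(Z(Y))$ on $\mathcal V^\perp$ is thus positive definite, and the continuous map

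$$\Psi(Y)=\Theta\big(H_g(Z(Y))/t\big)$$

is within $\theta/2$ of the identity. Brouwer's theorem, applied to $Y\mapsto Y+Y'-\Psi(Y)$, shows that $\Psi$ attains every $Y'$ with $\|Y'\|\le\theta/2$.

For large $\nu$, choose $Y_\nu$ with $\Psi(Y_\nu)=I/\nu$, and pass to a subsequence converging to some $Y_*$. Set $Z^g=Z(Y_*)$. Since $\Psi(Y_*)=0$, Part 1 holds. Since $H_g(Z(Y_\nu))\succ0$, Part 2 holds.

Finally, $\Phi_S(Z^g,W_S)$ lies in $\Gamma_g$ and agrees with $Z^g$ in the rows owned by $S$. By (11), its value of $H_g/t$ is $I+W(Y_*)+W_S+o(1)$. This is positive definite for small $t$, which proves Part 3. ∎

## Appendix G

*Proof of Theorem 3:* For Part 1, take $M=1$, $G=0$ and $\delta=\lfloor N/2\rfloor$, so that $\mu=\omega=1$. Put $a=h-2\xi_1$. If $a>0$, then (6) with $\sigma=\lfloor a/(2b)\rfloor$ gives $D\ge a^2/(4b)$. In every case, therefore,

$$h\le2\sqrt{bD}+4\sqrt D\le6\sqrt{bD}.$$

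Since $h\ge(N-1)b/2$, Part 1 follows.

For Parts 2 and 3 we construct a sparse $G$. Gallager [20] showed that for all large $M$ divisible by $6$ there is a zero-one matrix $T$ of size $(M/2)\times M$ with the following properties. It has three ones per column and six per row, and any $c'M$ or fewer of its columns are independent modulo $2$, where $c'>0$ is absolute. Such columns have an odd minor of full size, so they are independent over $\mathbb R$.

Take $G=T^\top T$. For other large $M$, append an identity block of size at most $5$. For the finitely many remaining $M$, take $G=0$. In every case $G$ has at most $15$ off-diagonal nonzeros per row, and

$$\mu\ge M/3,\qquad\omega\ge c_0M$$

for an absolute $c_0>0$.

Now set $\delta=\min\{\Delta-15,\lfloor N/2\rfloor\}$ and $M=\lfloor N/(2\delta)\rfloor$. Then $\delta\ge\Delta/16$ and $M\delta\ge N/4$. Let $\mathcal G$ be the sparsity pattern of (4). Its maximum degree is at most $\delta+15\le\Delta$.

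By the Cauchy–Schwarz inequality, $\sum_g\xi_g\le2\sqrt{MD}$. Equation (6) with $\sigma=\lfloor\delta/6\rfloor$ gives

$$D\ge\frac{c_0M\delta}{6}\Big(\frac{Mh}{6}-4\sqrt{MD}\Big).\tag{12}$$

If $4\sqrt{MD}\ge Mh/12$, then

$$D\ge\frac{Mh^2}{48^2}\ge\frac{N\Delta b^2}{64\cdot48^2}.$$

Otherwise (12) gives

$$D\ge\frac{c_0(M\delta)^2b}{72}\ge\frac{c_0N^2b}{1152}.$$

This proves Part 2. Under the hypothesis of Part 3, Theorem 2 removes the term $4\sqrt{MD}$ from (12), so the second bound always holds. ∎
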